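# Indispensable irrelevant variables in CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns variable selection for regression trees. Sauvé and Tuleau-Malot run CART on every subset of the variables and choose a subset by penalization. We ask whether this search can be restricted to subsets of the relevant variables, and we show that it cannot. In an explicit model with $p$ independent variables, one of which is pure noise, polynomially many observations suffice when the noise variable is kept. Every subset that omits it fails until the sample size is exponential in $p$, and the procedure selects it with probability tending to one. We also determine how far irrelevant variables can help for sparse functions of binary variables. One irrelevant qualitative variable lets CART exploit any marginal dependence between a variable and the response, from a number of observations polylogarithmic in $p$. No family of irrelevant variables lets it exploit more. For generic coefficients this gives a necessary and sufficient condition for consistency.

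## 1. Introduction

This paper is about the variables that a selection procedure built on CART ought to discard. Call a variable *irrelevant* if it is independent of the response and of all the other variables taken together. Our aim is to decide whether discarding such a variable can do harm.

For the class of all trees, it cannot. If a tree uses an irrelevant variable $W$, its loss is the average of the losses of the trees obtained by freezing $W$. One of these is at least as accurate and has no more leaves. But the procedure of Sauvé and Tuleau-Malot (2011) searches only the trees that the greedy algorithm of Breiman et al. (1984) grows from the various subsets, and its oracle inequality refers to the best of those. It is therefore natural to ask which variables this oracle uses.

### 1.1 Background and earlier work

Kohavi and John (1997) observed that an optimal subset need not consist of relevant variables. Their example is a constant feature, which supplies the missing intercept of a perceptron.

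Random noise variables are known to act as regularizers, for minimum-norm least squares (Kobak et al., 2020) and for bagging (Mentch and Zhou, 2022). In random forests they also change which variables are eligible at a node (arXiv:2612.13104). Our effect is of another kind: it concerns the approximation error of one tree, in which every variable is always eligible. The preference of CART for variables with many levels is well documented, as a defect (Strobl et al., 2007).

The high-dimensional guarantees for CART of Syrgkanis and Zampetakis (2020), Chi et al. (2022) and Klusowski and Tian (2024) rest on marginal effects on the *mean* of the response. For sparse functions of uniform binary variables, the closest work is that of Tan, Klusowski and Balasubramanian (2024). They obtain consistency from $O(\log p)$ observations for generic functions with the merged-staircase property of Abbe et al. (2022). This means that the monomials can be ordered so that each brings in at most one new variable. They also state an exponential lower bound when the property fails.

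We borrow from them the idea of following the path of a test point and using the symmetry between variables. We do not use their lower bound. The symmetry we need requires independence and not only absence of correlation, and our results live in the gap between the two.

There is an analogy with neural networks. Reusing data lets gradient descent exploit nonlinear transformations of the response (Dandi et al., 2024), and Joshi et al. (2024) study the corresponding gap between correlation queries and general statistical queries. Slicing on the response in order to reveal variables goes back to Li (1991).

### 1.2 Main goals

We establish three facts.

1. One irrelevant qualitative variable makes the unmodified algorithm sensitive to every marginal dependence, even one that appears only in a high moment of the response (Proposition 1).
2. Irrelevant variables can do no more than this, whatever their number and their law (Proposition 2). For a generic sparse function, they can make CART consistent at subexponential sample sizes if and only if its monomials satisfy a spanning condition over $\mathbb F_2$ (Proposition 3).
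3. An irrelevant variable can reduce the sample size needed by the exhaustive procedure from exponential to polynomial, and the procedure then selects it (Propositions 4 and 5).

The results are asymptotic and the exponents are not optimized.

Section 2 fixes the notation. Section 3 treats sparse regression and Section 4 treats variable selection. Section 5 gives examples. The lemmas are in Section 6 and the proofs of the propositions in Section 7.

## 2. Preliminaries

### 2.1 CART and the exhaustive procedure

We observe $Y=s(X)+\varepsilon$, where $|s|\le R$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of the explanatory variables. The joint law of these variables is $\mu$, and the loss of a predictor $u$ is $\|s-u\|_\mu^2$. We have three independent samples $\mathcal L_1,\mathcal L_2,\mathcal L_3$ of size $n$. Trees are grown on $\mathcal L_1$.

A node $t$ contains $n_t$ observations, with mean response $\bar Y_t$. A split assigns them signs $\xi_i$, with mean $\bar\xi_t$, and creates children $t'$ and $t''$. Its *gain* is the decrease of the residual sum of squares:

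$$
\Delta(t,\xi)=\frac{\big(\sum_{i\in t}(Y_i-\bar Y_t)\xi_i\big)^2}{n_t(1-\bar\xi_t^{\,2})}=\frac{n_{t'}n_{t''}}{n_t}(\bar Y_{t'}-\bar Y_{t''})^2. \tag{2.1}
$$

A constant $\xi$ has gain $0$. Numerical variables are split by a threshold, and qualitative variables by an arbitrary subset of their levels. Values absent from the node are routed by a fixed rule.

Let $M$ be a set of variables. At each node, every variable of $M$ that is not constant on the observations proposes its best split, and the best proposal is executed. This continues as long as possible and gives the maximal tree $T_{max}^{(M)}$. Ties between variables are broken at random, using an independent uniform label for each pair (set of observations, variable).

We often use the following *deletion property*, which also underlies the enumeration algorithm of Ruggieri (2019). A node of $T_{max}^{(M)}$ that is reached without splitting on $V$ is also a node of $T_{max}^{(M\setminus\{V\})}$.

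We write $T\preceq T_{max}^{(M)}$ for a pruned subtree and $|T|$ for its number of leaves. Its approximation error is

$$
\mathrm{err}(T)=\min\{\|s-u\|_\mu^2:\ u\text{ is constant on each leaf of }T\}.
$$

The *test path* is the branch followed by a new independent point of law $\mu$.

Let $\Lambda$ be the set of all variables. The exhaustive procedure, in the version that Sauvé and Tuleau-Malot call (M1), fits each $T\preceq T_{max}^{(M)}$, $\emptyset\ne M\subset\Lambda$, by least squares on $\mathcal L_2$. It selects the pair $(\hat M,\hat T)$ that minimizes the mean squared residual plus

$$
\mathrm{pen}(M,T)=\alpha\sigma^2\frac{|T|}{n}+\beta\sigma^2\frac{|M|}{n}\Big(1+\log\frac{|\Lambda|}{|M|}\Big).
$$

Empty leaves get the value $0$, and ties are resolved by a fixed order. We denote by $\tilde s(\alpha,\beta)$ the selected fit truncated to $[-R,R]$. The truncation is our addition and does not affect $(\hat M,\hat T)$. Finally, $(\alpha,\beta)$ is chosen by least squares on $\mathcal L_3$.

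### 2.2 The sparse model

In Section 3, $X=(X^1,\dots,X^p)$ is uniform on $\{-1,1\}^p$, and $s$ depends only on $X^{[k]}=(X^1,\dots,X^k)$.

A *face* $F$ is a subset of $\{-1,1\}^k$ obtained by fixing some coordinates. The others are *free*. We write $\mathbb P_F$ and $\mathbb E_F$ for conditioning on $X^{[k]}\in F$. The face of a node is defined by the splits on $X^1,\dots,X^k$ made above it.

A free variable $X^j$ is *visible* on $F$ if it is not independent of $Y$ under $\mathbb P_F$. Its *order* is the least $r\ge1$ such that $\mathbb E_F[Y^rX^j]\ne0$, and its *strength* is $|\mathbb E_F[Y^rX^j]|$. Order one is an effect on the mean, and it is the only effect that gives a positive gain in the population.

A free variable is visible if and only if it is not independent of $s(X)$, and its order is then less than $2^k$. Indeed, suppose that $\mathbb E_F[Y^rX^j]=0$ for all $r<2^k$. By the binomial formula the same holds with $s(X)$ in place of $Y$. As $s$ takes at most $2^k$ values, interpolation gives $\mathbb E_F[X^j\mid s(X)]=0$. So $X^j$ is independent of $s(X)$, and hence of $Y$.

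## 3. Sparse regression

The first subsection shows what one irrelevant variable achieves. The second shows that nothing more can be achieved.

### 3.1 One qualitative variable

We add to $X$ a qualitative variable $W$, uniform on $\{1,\dots,K\}$ and independent of $(X,\varepsilon)$.

**Proposition 1.** *Fix $k$, $R$, $\sigma$ and an integer $r^*\ge2$. Put $\nu=(3k+5)(r^*-2)/2$, and fix $\nu/(1+\nu)<\theta\le\theta'<1$. There exist $c>0$ and $n_0$, depending only on these quantities, with the following property.*

*Call a face* detectable *if it has a free variable of order at most $r^*$ and strength at least $n^{-c}$. Suppose that*

$$
n\ge n_0,\qquad n^\theta\le K\le n^{\theta'},\qquad \log p\le n^c.
$$

*Then, with probability at least $1-n^{-c}$, the maximal tree grown on $(X,W)$ has a pruned subtree $T$ such that:*

- *$T$ splits only on $X^1,\dots,X^k$ and $W$, and $|T|\le2^kK$;*
- *the leaves of $T$ whose face is detectable have total $\mu$-measure at most $n^{-c}$.*

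*In particular, $\mathrm{err}(T)\le R^2n^{-c}$ if $s$ is constant on every face that is not detectable.*

For a fixed $s$, with $r^*=2^k$ and $n$ large, every face with a visible variable is detectable. When orders one and two suffice, $\theta$ can be arbitrarily small.

The mechanism is as follows. CART overfits $W$ by grouping levels whose sample means happen to be close. These groups become thin slices, on which $W$ has almost nothing left to offer. But conditioning on a sample mean tilts the law of $Y$, and under this tilt a visible variable becomes correlated with $Y$. For a variable of order $r$, the covariance is described by a Hermite polynomial of degree $r-1$ in the position of the slice (Lemma 3). Outside a few slices, a relevant variable therefore wins.

**Remark 1.** In the proof, every node of $T$ contains at least $2^{-k-1}n/K$ observations. A minimum node size of logarithmic order therefore leaves $T$ intact. The lower bounds below concern maximal trees, so they also hold after any early stopping or pruning.

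### 3.2 Arbitrary irrelevant variables

We now add to $X$ any finite family $Z$ of numerical or qualitative variables, independent of $(X,\varepsilon)$. Its size and its law may depend on $n$, $p$ and $s$.

**Proposition 2.** *Consider the maximal tree grown on $(X,Z)$. The probability that the test path splits on a variable $X^j$, $j\le k$, at a node on whose face $X^j$ is not visible, is at most*

$$
\frac{k\,3^k\log_2n}{p-k+1}.
$$

Fix $s$, and let $\log n=o(p)$ in the setting of Proposition 1 with $r^*=2^k$. The two propositions then describe the test path exactly. With probability tending to one, it keeps acquiring relevant variables until it first meets a face with no visible variable, and it acquires none afterwards.

For generic coefficients this description becomes an algebraic criterion.

**Proposition 3.** *Let $\mathcal J$ be a family of nonempty sets with union $\{1,\dots,k\}$, and let $s(x)=\sum_{J\in\mathcal J}c_J\prod_{j\in J}x^j$ with fixed nonzero coefficients.*

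*(i) Suppose that the indicator vectors of the sets $J\in\mathcal J$ span $\mathbb F_2^k$. For all coefficients outside a finite union of hyperplanes, there exist $\theta\in(0,1)$, depending only on $k$, and $c>0$ with the following property. Let $K=\lceil n^\theta\rceil$ and $\log p\le n^c$. Grow CART on $(X,W)$, prune and fit it on $\mathcal L_2$ with penalty $\alpha\sigma^2|T|/n$ for a fixed $\alpha>40$, and truncate to $[-R,R]$. Then the loss is at most $n^{-c}$ with probability tending to one.*

*(ii) Suppose that they do not span $\mathbb F_2^k$. There exists $v>0$, depending only on $s$, such that for every family $Z$ the maximal tree grown on $(X,Z)$ satisfies*

$$
\mathbb E\,\mathrm{err}(T_{max})\ge v-\frac{R^2k\,3^k\log_2n}{p-k+1}.
$$

The merged-staircase property implies the spanning condition, which is much weaker. Section 5 gives spanning families whose monomials all have an arbitrarily large degree.

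**Remark 2.** The proof of Proposition 2 uses neither the Gaussian law nor the form of the gain. It needs only that each variable is scored by the same rule, from its own values and the responses in the node. It therefore covers binary classification. There, a binary variable uncorrelated with $Y$ is independent of $Y$, so irrelevant variables reveal nothing beyond effects on the mean.

## 4. Variable selection

In the sparse model the exhaustive procedure has no need of $W$, since it can choose $M=\{X^1,\dots,X^k\}$. We now give a model in which no subset can replace $W$.

Let $A\ge2$ be an integer and put $\eta=A^{-7}$. The set $\Lambda$ consists of $p=3A+2$ independent variables:

- a numerical variable $U$, uniform on $\{1,\dots,A\}$;
- fair signs $X^{a,1},X^{a,2},X^{a,3}$, for $a=1,\dots,A$;
- a qualitative variable $W$, uniform on $K=\lceil\sqrt n\,\rceil$ levels.

The regression function is

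$$
s=\eta U+g(X^{U,1},X^{U,2},X^{U,3}),\qquad g(x_1,x_2,x_3)=x_1x_2x_3+\eta\,(x_1x_2+x_1x_3). \tag{4.1}
$$

It depends on every variable except $W$, which is irrelevant. We take $R=2$. The best constant predictor has loss $\mathrm{Var}(s)=1+o(1)$.

### 4.1 The best subset

**Proposition 4.** *There exist $C_0,c>0$, depending only on $\sigma$, and for each $\tau\in(0,1)$ a constant $c_\tau>0$, with the following property. If $A\to\infty$ and*

$$
A^{C_0}\le n\le2^{c_\tau A},
$$

*then, with probability tending to one:*

*(i) $\mathrm{err}(T)\ge1-\tau$ for all $M\subset\Lambda\setminus\{W\}$ and all $T\preceq T_{max}^{(M)}$;*

*(ii) some $T\preceq T_{max}^{(\Lambda)}$ satisfies $|T|\le n^{2/3}$ and $\mathrm{err}(T)\le n^{-c}$.*

Statement (i) holds simultaneously for all subsets. Even someone who knows $s$, and who chooses the subset, the pruning and the leaf values after seeing the data, does hardly better than a constant without $W$.

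**Remark 3.** The exponential range is optimal up to the value of $c_\tau$. If $n\ge9^A$, all $A8^A$ values of $(U,X)$ are observed with probability tending to one. The maximal tree grown without $W$ then has no approximation error.

### 4.2 Penalized and final selection

The next result shows that both selection steps keep the irrelevant variable.

**Proposition 5.** *Under the assumptions of Proposition 4, fix $\alpha>40$ and $\beta>0$. There exists $c'>0$ such that, with probability tending to one,*

$$
W\in\hat M\qquad\text{and}\qquad\|s-\tilde s(\alpha,\beta)\|_\mu^2\le n^{-c'}.
$$

*The same holds for the estimator chosen on $\mathcal L_3$ from the family $\{\tilde s(\alpha,\beta):\alpha>40,\ \beta>0\}$.*

Selecting $W$ is not a failure of the penalty, since every consistent choice among these trees must do the same. Thus the selected set cannot in general be read as a set of explanatory variables. The variable $W$ is needed to find a good tree, although it can be frozen once the tree is found.

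## 5. Examples

Let $k\ge4$ be even and consider

$$
s(x)=x^1x^2\cdots x^k\,\sum_{j=1}^k2^jx^j.
$$

Every monomial has degree $k-1$, so the conditional mean of $Y$ given any $k-2$ variables is zero. Expanding $s^r$ shows that each relevant variable has order exactly $k-1$ on the whole cube. In particular, none of them affects the mean or the variance of $Y$ on its own.

However, $|s(x)|$ determines $x$ up to a global sign, and $s(-x)=-s(x)\ne0$. So $s$ is one-to-one, and every free variable is visible on every face. By Proposition 1, CART with one irrelevant qualitative variable learns $s$ from $(\log p)^{O(1)}$ observations.

In contrast, consider $x^1x^2$ or $x^1x^2+2x^2x^3$. All monomials have even degree, so the spanning condition fails. By Proposition 3, no irrelevant variables make CART consistent when $\log n=o(p)$.

Our helpful variable is qualitative and has many levels. We leave open whether a single numerical irrelevant variable can be indispensable.

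## 6. Appendix

Lemma 1 is known, Lemma 2 adapts the symmetry argument of Tan et al. (2024), and Lemma 5 is a routine model selection bound. Lemmas 3 and 4 are the tools for the upper and the lower bounds respectively. The letter $C$ denotes constants that may change from line to line.

**Lemma 1** (Fisher, 1958). *Suppose that the levels of a qualitative variable have distinct mean responses in a node. Then every best split on this variable separates the levels by a threshold on their means.*

**Proof.** A best split has positive gain, so its children have different means. Each level mean is at least as close to the mean of its own child as to the other. Otherwise, moving that level would reduce the residual sum of squares. ∎

For the next lemma, say that an additional variable *wins* at a node of a tree if it would have been chosen there, had it been available.

**Lemma 2.** *Let $T^0$ be the maximal tree grown from a family of variables that includes $q$ irrelevant fair signs. Let $\xi$ be one more irrelevant fair sign. The probability that $\xi$ wins at some node of the test path of $T^0$ is at most $(\log_2n)/(q+1)$.*

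**Proof.** Grow the tree again with $\xi$ available. The event in question is that its test path uses $\xi$. The $q+1$ signs are exchangeable. So it suffices to show that the number $D$ of them used on this path has mean at most $\log_2n$.

Condition on the tree and on the other coordinates of the test point. A sign is never used twice on a branch. Hence an accessible leaf lying below $d$ such splits is reached with probability $2^{-d}$. The conditional mean of $D$ is therefore the entropy, in bits, of the leaf reached. There are at most $n$ leaves. ∎

The third lemma computes the covariance created by conditioning on a sample mean. Its proof is the classical Fourier proof of local limit theorems.

**Lemma 3.** *In the sparse model, let $X^j$ have order $r$ on $F$, and put $b=\mathbb E_F[Y^rX^j]$. For a sample of size $N\ge6$ from $\mathbb P_F$, define*

$$
\zeta=\sqrt N(\bar Y-\mathbb E_FY),\qquad Q=\sum_{i=1}^N(Y_i-\bar Y)X_i^j.
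$$

*Let $\varphi$ be the centred Gaussian density of variance $v=\mathrm{Var}_F(Y)$, and let*

$$
H=\frac{(-1)^{r-1}b}{(r-1)!}\,\frac{\varphi^{(r-1)}}{\varphi}.
$$

*Then, with $C$ depending only on $R$, $\sigma$ and $r$,*

$$
\mathbb E\,\big|N^{(r-3)/2}\,\mathbb E[Q\mid\zeta]-H(\zeta)\big|\le CN^{-1/3}.
$$

Since $\sigma^2\le v\le\sigma^2+R^2$, the function $H$ is a polynomial of degree $r-1$ with coefficients bounded by $C$. Its leading coefficient has modulus at least $|b|/C$.

**Proof.** Centring $Y$ changes neither $r$ nor $b$, so assume that $\mathbb E_FY=0$. Put $\chi(z)=\mathbb E_Fe^{\mathrm izY}$ and $\psi(z)=\mathbb E_F[X^je^{\mathrm izY}]$. From $Q=N^{-1}\sum_{i\ne i'}(Y_i-Y_{i'})X_i^j$ we obtain

$$
\mathbb E\big[Qe^{\mathrm iz\sum_iY_i}\big]=-\mathrm i(N-1)\,\chi(z)^{N-2}\,(\psi'\chi-\psi\chi')(z).
$$

By the definition of the order and Taylor's formula, for all real $z$,

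$$
-\mathrm i(\psi'\chi-\psi\chi')(z)=\frac{b(\mathrm iz)^{r-1}}{(r-1)!}+O(|z|^r).
$$

The Gaussian noise gives $|\chi(z)|\le e^{-\sigma^2z^2/2}$, and we also have $|\chi(z)-e^{-vz^2/2}|\le C|z|^3$. Hence, for $N'\in\{N-2,N\}$,

$$
\big|\chi(\omega/\sqrt N)^{N'}-e^{-v\omega^2/2}\big|\le CN^{-1/2}(1+|\omega|^3)e^{-\sigma^2\omega^2/4}.
$$

Let $f$ be the density of $\zeta$, and write $h(\zeta)=N^{(r-3)/2}\mathbb E[Q\mid\zeta]$. Take $z=\omega/\sqrt N$ above. The Fourier transforms of $f$ and $hf$ are then within $CN^{-1/2}$, in $L^1(d\omega)$, of

$$
e^{-v\omega^2/2}\qquad\text{and}\qquad\frac{b(\mathrm i\omega)^{r-1}}{(r-1)!}e^{-v\omega^2/2}.
$$

These are the transforms of $\varphi$ and $H\varphi$. By Fourier inversion, $|f-\varphi|$ and $|hf-H\varphi|$ are at most $CN^{-1/2}$ almost everywhere. Therefore

$$
|h-H|f\le C(1+|H|)N^{-1/2}.
$$

The integral over $[-\log N,\log N]$ is thus at most $CN^{-1/2}(\log N)^r$. By the Cauchy–Schwarz inequality, the remaining part is at most $CN^r\,\mathbb P(|\zeta|>\log N)^{1/2}$. This is $O(1/N)$ because $\zeta$ is sub-Gaussian. ∎

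The fourth lemma says that, without $W$, CART treats the function $g$ of (4.1) like a pure parity.

**Lemma 4.** *Let $Y=g(X^1,X^2,X^3)+\varepsilon$, where $X^1,X^2,X^3$ are independent fair signs. Grow the maximal tree on $n\le2^A$ observations, using any subset of these three variables and $q\le3A$ irrelevant fair signs. The probability that the test path uses one of $X^1,X^2,X^3$ is at most*

$$
\frac{3\log_2n}{q+1}+CA^{-1/2},
$$

*where $C$ depends only on $\sigma$.*

**Proof.** We may assume that $A$ is large. Let $T^0$ be the tree grown on the $q$ irrelevant signs. By the deletion property, the event in question implies that some $X^j$ wins on the test path of $T^0$. Fix $j$. We couple $X^j$ with an irrelevant sign that wins at the same nodes of this path, except with probability $CA^{-1/2}$. Lemma 2 then concludes.

*The coupling.* Put $h(y)=\mathbb E[X^j\mid Y=y]$. The conditional law of $(X^1,X^2,X^3)$ has weights proportional to $\exp\{-(y-g(x))^2/(2\sigma^2)\}$. If $\eta$ were $0$, then $h$ would vanish. The derivative of $h(y)$ with respect to $\eta$ is the covariance, under these weights, of $x_j$ and $(y-g(x))(x_1x_2+x_1x_3)/\sigma^2$. Consequently

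$$
|h(y)|\le C\eta(1+|y|).
$$

Moreover $\mathbb Eh(Y)=0$ and $\mathbb E[Yh(Y)]=\mathbb E[YX^j]=0$.

Independently for each $i$, construct a fair sign $\xi_i$, independent of $Y_i$ and of the irrelevant variables, such that $\mathbb P(\xi_i\ne X_i^j\mid Y_i)=|h(Y_i)|/2$. Give $\xi$ the same tie-breaking labels as $X^j$.

*A good event.* Let $\mathcal G$ be generated by the responses, the irrelevant variables with their labels, and the test point. It determines the test path of $T^0$, which has at most $3A+1$ nodes.

Call a subcube $t$ of $\{-1,1\}^q$ *large* if $n_t\ge A^6$. The variables $Y$, $Y^2$, $h(Y)/\eta$ and $Yh(Y)/\eta$ have bounded sub-exponential norms. Apply Bernstein's inequality conditionally on the irrelevant variables, with a union bound over at most $27^A$ subcubes. With probability $1-O(1/A)$, every large $t$ satisfies, with $y_i=Y_i-\bar Y_t$,

$$
\frac{n_t}{C}\le\sum_{i\in t}y_i^2\le Cn_t,\qquad\Big|\sum_{i\in t}y_ih(Y_i)\Big|\le C\eta\sqrt{An_t}.
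$$

With the same probability $\max_i|Y_i|\le C\sqrt A$, and so $\max_i|h(Y_i)|\le C\eta\sqrt A$. From now on we work conditionally on $\mathcal G$, on this event.

*Small nodes.* The nodes of the path that are not large all lie inside the first of them. On that node $X^j$ and $\xi$ coincide, except with probability at most $A^6\cdot C\eta\sqrt A=CA^{-1/2}$.

*Large nodes.* Let $t$ be a large node of the path, and let $\Delta^0$ be its best gain in $T^0$, with $\Delta^0=0$ at a leaf. Put $G(\xi)=n_t^{-1/2}\sum_{i\in t}y_i\xi_i$. The bounds above give

$$
\mathbb E\big(G(X^j)-G(\xi)\big)^2\le C\eta^2A+C\eta\sqrt A\le CA^{-6},
$$

$$
\mathbb E\bar\xi_t^{\,2}+\mathbb E(\bar X_t^j)^2\le CA^{-6},\qquad\mathbb EG(\xi)^2\le C.
$$

By Markov's inequality, the following hold except with probability $CA^{-2}$: $|G(X^j)-G(\xi)|\le A^{-2}$, both squared averages are at most $A^{-4}$, and $|G(\xi)|\le A$. By (2.1), both $\sqrt{\Delta(t,X^j)}$ and $\sqrt{\Delta(t,\xi)}$ then lie within $2A^{-2}$ of $|G(\xi)|$.

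The Berry–Esseen inequality gives

$$
\mathbb P\Big(\big||G(\xi)|-\sqrt{\Delta^0}\big|\le2A^{-2}\Big)\le CA^{-2}+C\,\frac{\max_i|y_i|}{\sqrt{n_t}}\le CA^{-2}.
$$

Thus $X^j$ and $\xi$ both win or both lose at $t$, except with probability $CA^{-2}$. Summing along the path gives $C/A$. ∎

The last lemma passes from approximation to estimation.

**Lemma 5.** *Fix $c\in(0,1)$ and $\alpha>40$, and condition on $\mathcal L_1$. Consider at most $\exp(n^{1-c})$ sets $M$, with the penalty $\alpha\sigma^2|T|/n+\pi(M)$, where $0\le\pi(M)\le n^{-c}$. Suppose that one candidate satisfies $|T^*|\le n^{1-c}$ and $\mathrm{err}(T^*)\le n^{-c}$. Then the selected fit, truncated to $[-R,R]$, has loss at most $n^{-c/5}$ with probability tending to one, uniformly over such collections.*

**Proof.** Let $u^*$ attain $\mathrm{err}(T^*)$, let $\hat s$ be the selected fit, and let $\|\cdot\|_n$ be the empirical norm on $\mathcal L_2$. Let $\Pi_T$ be the projection onto the span of $u^*$ and the indicators of the leaves of $T$.

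A tree has at most $4^D$ pruned subtrees with $D$ leaves. Also $\mathbb P(\chi_d^2\ge2d+3x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Taking $x=2|T|+2n^{1-c}$ shows that, with probability tending to one, all candidates satisfy

$$
\|\Pi_T\varepsilon\|_n^2\le\sigma^2\big(10|T|/n+6n^{-c}\big).
$$

Compare the criterion at $\hat s$ and at $u^*$, and use

$$
2\langle\varepsilon,\hat s-u^*\rangle_n\le\tfrac12\|s-\hat s\|_n^2+\tfrac12\|s-u^*\|_n^2+4\|\Pi_{\hat T}\varepsilon\|_n^2.
$$

This yields

$$
\tfrac12\|s-\hat s\|_n^2+(\alpha-40)\sigma^2\frac{|\hat T|}{n}\le\tfrac32\|s-u^*\|_n^2+Cn^{-c}.
$$

By Markov's inequality, $\|s-\hat s\|_n^2\le n^{-c/2}$ and $|\hat T|\le n^{1-c/2}$ with probability tending to one. Truncation does not increase the first quantity.

Consider the functions bounded by $R$ that are constant on the leaves of a candidate with at most $n^{1-c/2}$ leaves. They admit a $1/n$-net in supremum norm with logarithmic cardinality $O(n^{1-c/2}\log n)$. By Hoeffding's inequality, $\|s-u\|_n^2$ and $\|s-u\|_\mu^2$ differ by $O(n^{-c/4}\sqrt{\log n})$ uniformly over them, with probability tending to one. ∎

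## 7. Proofs

### 7.1 Sparse regression

#### 7.1.1 Proof of Proposition 1

Choose $\kappa>0$ such that

$$
(3k+8)\kappa\le\theta-\nu(1-\theta)\qquad\text{and}\qquad4\kappa\le1-\theta'.
$$

Put

$$
c=\frac{\kappa}{9r^*},\qquad m=\frac nK,\qquad\delta=m^{1-r^*/2}n^{-\kappa}.
$$

Then $m\ge n^{4\kappa}$ and $\delta\le n^{-\kappa}$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. All constants depend only on the quantities fixed in the statement, and $n$ is large.

**Step 1: regular cells.** For a level $w$ and a face $F$, the *block* $(w,F)$ consists of the observations with $W_i=w$ and $X_i^{[k]}\in F$. Let $N_{w,F}$ be its size and $\bar Y_{w,F}$ its mean response. Put

$$
m_F=m\,\mathbb P(X^{[k]}\in F),\qquad u_{w,F}=\sqrt{m_F}\,(\bar Y_{w,F}-\mathbb E_FY).
$$

By binomial and sub-Gaussian tail bounds, with probability $1-O(1/n)$, for all $w$, $F$ and $i$,

$$
|N_{w,F}/m_F-1|\le m^{-1/3},\qquad|u_{w,F}|\le\log n,\qquad|Y_i|\le\log n. \tag{7.1}
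$$

For each $F$, the means of the nonempty blocks are almost surely distinct.

Let $\mathcal B_F$ be the family of nonempty sets of the form

$$
L=\{w:\ \bar Y_{w,F'}\in I_{F'}\text{ for every face }F'\supset F\},
$$

where the $I_{F'}$ are intervals and $F'=F$ is allowed. It has at most $K^{2^{k+1}}$ members. A *regular cell* $t=(L,F)$ is a set $\{W\in L,\ X^{[k]}\in F\}$ with $L\in\mathcal B_F$. Its measure is at most $|L|/K$.

The root is regular. By Lemma 1, the children of a regular node are regular whenever CART splits it on $W$ or on one of $X^1,\dots,X^k$.

The regular cells are determined by $(X_i^{[k]},W_i,Y_i)_{i\le n}$. Condition on these variables, and apply Hoeffding's inequality with a union bound. With probability $1-O(1/n)$, all regular $t$ and all $j>k$ satisfy

$$
\Big(\sum_{i\in t}(Y_i-\bar Y_t)X_i^j\Big)^2\le Cn_t(\log n)^2\log(np),\qquad(\bar X_t^j)^2\le\frac{C\log(np)}{n_t}.
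$$

Since $\log p\le n^c$, it follows that

$$
\Delta(t,X^j)<n^\kappa\qquad\text{for all }j>k\text{ and all regular }t\text{ with }n_t\ge n^\kappa. \tag{7.2}
$$

**Step 2: covariance within the blocks.** Fix a detectable face $F$. Choose a free variable $X^j$ of order $r\le r^*$ and strength at least $n^{-c}$, and let $H$ be the polynomial of Lemma 3. Drop $F$ from the indices of the blocks, and put

$$
Q_w=\sum_{i\in(w,F)}(Y_i-\bar Y_w)X_i^j.
$$

The probability estimates in this step are conditional on block sizes $N_w$ that satisfy (7.1).

Let $\mathcal F$ be generated by the $W_i$, the indicators of $X_i^{[k]}\in F$, the pairs $(X_i^{[k]},Y_i)$ with $X_i^{[k]}\notin F$, and the means $\bar Y_w$. The family $\mathcal B_F$ is $\mathcal F$-measurable. Given $\mathcal F$, the blocks are independent, and each is a sample from $\mathbb P_F$ conditioned on its mean. Define $e_w$ by

$$
\mathbb E[Q_w\mid\mathcal F]=m_F^{(3-r)/2}\big(H(u_w)+e_w\big).
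$$

Lemma 3 applies to each block, with $\zeta=u_w\sqrt{N_w/m_F}$. On (7.1), replacing $N_w$ by $m_F$ in that lemma multiplies the error by at most $2$ and adds a term $\lesssim m^{-1/3}$. By Markov's inequality, except with probability $O(m^{-1/12})$,

$$
\sum_{w=1}^K|e_w|\le Km^{-1/4}\le Kn^{-\kappa}. \tag{7.3}
$$

Next put $b_1=\mathbb E_F[YX^j]$ and $D_w=Q_w-N_wb_1$. We have

$$
|D_w|\le\Big|\sum_{i\in(w,F)}\big((Y_i-\mathbb E_FY)X_i^j-b_1\big)\Big|+\Big|\sum_{i\in(w,F)}(Y_i-\mathbb E_FY)\Big|,
$$

so $D_w/\sqrt m$ has sub-Gaussian tails. Let $D'_w=D_w\mathbf 1\{|D_w|\le\sqrt m\log n\}$. Then $\mathbb E|D_w-D_w'|\le n^{-3}$. Hence $\sum_w|D_w-D'_w|$ and its conditional expectation given $\mathcal F$ are both at most $1$, with probability $1-O(1/n)$.

Apply Hoeffding's inequality to the $D'_w$ conditionally on $\mathcal F$, with a union bound over $\mathcal B_F$. With probability $1-O(1/n)$,

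$$
\Big|\sum_{w\in L}\big(Q_w-\mathbb E[Q_w\mid\mathcal F]\big)\Big|\le\sqrt{m|L|}\,(\log n)^2\qquad\text{for all }L\in\mathcal B_F. \tag{7.4}
$$

Finally, the leading coefficient of $H$ has modulus at least $n^{-\kappa/4}/C$. Factoring $H$ over $\mathbb C$ shows that $\{u:|H(u)|\le n^{-\kappa/2}\}$ has Lebesgue measure at most $Cn^{-\kappa/(4r^*)}$. This set is empty when $r=1$. Because of the Gaussian noise, $u_w$ has a density bounded by $C$. By Markov's inequality, except with probability $O(n^{-\kappa/(8r^*)})$,

$$
\#\{w:|H(u_w)|\le n^{-\kappa/2}\}\le Kn^{-\kappa/(8r^*)}. \tag{7.5}
$$

There are $3^k$ faces. So (7.1)–(7.5) hold simultaneously, for all detectable faces, with probability at least $1-n^{-c}$. The rest of the proof is deterministic.

**Step 3: the subtree.** For a regular node $t=(L,F)$, let $\Delta^*(t)$ be the best gain offered by $W,X^1,\dots,X^k$. Call $t$ *thin* if $|L|<\delta^{-2}n^\kappa$, and *quiet* if $\Delta^*(t)<\delta^2|L|$.

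A node that is neither thin nor quiet has $\Delta^*(t)\ge n^\kappa$ and $n_t\ge n^\kappa$. By (7.2), CART splits it on one of $W,X^1,\dots,X^k$, so its children are regular.

Define $T$ by following the maximal tree from the root and stopping at the first node that is thin or quiet. All nodes of $T$ are regular, and $|T|\le2^kK$.

**Step 4: the thin leaves.** Call *stage* a maximal connected set of nodes of $T$ with the same face $F$. Suppose that a node $(L,F)$ of $T$ is split on $W$ into level sets $L'$ and $L''$. Let $\omega$ be the diameter of $\{u_{w,F}:w\in L\}$. By (2.1) and (7.1),

$$
\delta^2|L|\le\Delta^*(t)\le2\min(|L'|,|L''|)\,\omega^2.
$$

This has two consequences.

- First, $\omega\ge\delta$. By Lemma 1, nodes of one stage that are not nested occupy disjoint intervals of values of $u_{w,F}$ in $[-\log n,\log n]$. So at most $2\delta^{-1}\log n$ pairwise non-nested nodes of a stage are split on $W$.
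- Second, $\min(|L'|,|L''|)\ge\delta^2|L|/(8\log^2n)$. So a branch contains at most $8\delta^{-2}\log^3n$ splits on $W$.

A stage therefore has $\lesssim\delta^{-3}$ nodes. Each of them starts at most two new stages, whose faces have one more fixed coordinate. Hence $|T|\lesssim\delta^{-3(k+1)}$. The thin leaves have total measure at most

$$
\frac{|T|\,\delta^{-2}n^\kappa}{K}\lesssim\frac{m^\nu n^{(3k+6)\kappa}}{K}\le n^{\nu(1-\theta)-\theta+(3k+6)\kappa}\le n^{-2\kappa}. \tag{7.6}
$$

**Step 5: the other leaves.** Let $t=(L,F)$ be a leaf that is not thin and whose face is detectable. It is quiet. With the notation of Step 2, put

$$
V=\sum_{w\in L}N_w|\bar Y_w-\bar Y_t|.
$$

Apply (2.1) to the split of the levels according to the sign of $\bar Y_w-\bar Y_t$. This gives

$$
V\le\sqrt{n_t\Delta^*(t)}\le\sqrt{2m}\,\delta|L|.
$$

With $\bar u=\sqrt{m_F}(\bar Y_t-\mathbb E_FY)$, it follows that

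$$
\sum_{w\in L}|u_w-\bar u|\le C\delta|L|. \tag{7.7}
$$

Now apply (2.1) to the split on $X^j$. The sum $\sum_{i\in t}(Y_i-\bar Y_t)X_i^j$ differs from $\sum_{w\in L}Q_w$ by at most $V$. Therefore

$$
\Big|\sum_{w\in L}Q_w\Big|\le2\sqrt{2m}\,\delta|L|.
$$

Since $t$ is not thin, $\sqrt{|L|}\le\delta|L|$. Together with (7.4), this gives

$$
\Big|\sum_{w\in L}\big(H(u_w)+e_w\big)\Big|\lesssim m^{r/2-1}\delta|L|\le n^{-\kappa}|L|. \tag{7.8}
$$

On $[-\log n,\log n]$, the Lipschitz constant of $H$ is $\lesssim1$. By (7.7) and (7.8),

$$
\sum_{w\in L}|H(u_w)|\le\Big|\sum_{w\in L}H(u_w)\Big|+2\sum_{w\in L}|H(u_w)-H(\bar u)|\lesssim\sum_{w\in L}|e_w|+n^{-\kappa}|L|.
$$

The leaves with face $F$ that are not thin have disjoint level sets. Let $L^*$ be their union. Summing over them and using (7.3), we obtain

$$
\sum_{w\in L^*}|H(u_w)|\lesssim Kn^{-\kappa}.
$$

So $\lesssim Kn^{-\kappa/2}$ levels of $L^*$ satisfy $|H(u_w)|>n^{-\kappa/2}$, and (7.5) counts the others. Thus $|L^*|/K\lesssim n^{-\kappa/(8r^*)}$.

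Summing over the detectable faces and adding (7.6) gives a total measure of at most $n^{-c}$. ∎

#### 7.1.2 Proof of Proposition 2

Fix a face $F$ and a free variable $X^j$ that is not visible on $F$. Let $T^0$ be the maximal tree grown without the free variables of $F$.

Put $\xi_i=X_i^j$ if $X_i^{[k]}\in F$, and let $\xi_i$ be a new fair sign otherwise. Give $\xi$ the tie-breaking labels of $X^j$. Since $X^j$ is independent of $Y$ under $\mathbb P_F$, the sign $\xi$ is independent of $Y$ and of the variables of $T^0$ taken together.

Suppose that the test path of the full tree splits on $X^j$ at a node $t$ with face $F$. By the deletion property, $t$ lies on the test path of $T^0$. As $\xi=X^j$ on $t$, the variable $\xi$ wins there. By Lemma 2, this has probability at most $(\log_2n)/(p-k+1)$. There are at most $k3^k$ pairs $(F,j)$. ∎

#### 7.1.3 Proof of Proposition 3

(i) Under the spanning condition, any two distinct points $x,x'\in\{-1,1\}^k$ are separated by a monomial of $s$. So the equation $s(x)=s(x')$ defines a hyperplane of coefficients. Outside these hyperplanes $s$ is one-to-one, and every free variable is visible on every face.

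Take $r^*=2^k$, any $\theta\in(\nu/(1+\nu),1)$, and $\theta'=(1+\theta)/2$. For large $n$, every face other than a vertex is detectable. Apply Proposition 1, then Lemma 5 with a single set $M$, and decrease $c$ as needed.

(ii) Let $E$ be the span, and let $B$ be the set of $j$ whose unit vector belongs to $E$. Then $B\ne\{1,\dots,k\}$. The monomials indexed by $E$ span an algebra that contains $s$ and the coordinates in $B$. For $j\notin B$, the variable $X^j$ is orthogonal to this algebra, so it is independent of $(Y,X^B)$. It is therefore not visible on any face that fixes only coordinates of $B$.

Proposition 2 thus bounds the probability that the test path uses some $X^j$ with $j\le k$ and $j\notin B$. A leaf $t$ defined without these variables contributes at least $\int_t\mathrm{Var}(s\mid X^B)\,d\mu$ to the error. This conditional variance is at most $R^2$, and its mean is $v=\sum_{J\not\subset B}c_J^2>0$. ∎

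### 7.2 Variable selection

#### 7.2.1 Proof of Proposition 4

We take $C_0\ge40$, so that $A\le n^{1/40}$, and $c_\tau=\tau e^{-3/\tau}/4$.

**Step 1: CART first separates the values of $U$.** With probability tending to one, each stratum $\{U=a\}$ contains $n_a\ge n/(2A)$ observations and has mean response within $\eta/4$ of $\eta a$.

Consider a node $\{U\in I\}$, where $I$ is an interval with at least two elements. By (2.1), cutting off its smallest element has gain at least

$$
\frac{n\eta^2}{16A}\ge\frac{n^{5/8}}{16}.
$$

Let $V$ be any other variable. Since $g$ has neither a constant nor a linear term, $\mathbb E[Y\mid U\in I,V]$ is a constant $\mu_I$. Let $N_v$ and $\bar Y_v$ be the count and the mean response for the value $v$ of $V$ in the node. Every split on $V$ has gain at most $\sum_vN_v(\bar Y_v-\mu_I)^2$.

Each term is the square of a sub-Gaussian variable, and there are polynomially many triples $(I,V,v)$. So, with probability tending to one, all these gains are at most $K\log^2n=o(n^{5/8})$.

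On the resulting event, for every $M\ni U$, the tree $T_{max}^{(M)}$ first separates the $A$ strata. In stratum $a$ it continues as the maximal tree $T_a^M$ grown on the observations of that stratum. Given $(U_i)_{i\le n}$, the trees $T_1^M,\dots,T_A^M$ are independent. Subtracting the constant $\eta a$ from the responses does not change $T_a^M$.

**Step 2: proof of (i).** Let $W\notin M$. If also $U\notin M$, then

$$
\mathrm{err}(T_{max}^{(M)})\ge\mathrm{Var}(s)-\mathrm{Var}\big(\mathbb E[s\mid X]\big)\ge(1-1/A)\,\mathrm{Var}(g)\ge1-1/A.
$$

Suppose now that $U\in M$. Let $P_a$ be the probability, given $T_a^M$, that the test path of $T_a^M$ uses one of $X^{a,1},X^{a,2},X^{a,3}$. On a leaf of this tree defined without them, $s$ has variance $\mathrm{Var}(g)\ge1$. On the event of Step 1, it follows that

$$
\mathrm{err}(T_{max}^{(M)})\ge1-\frac1A\sum_{a=1}^AP_a.
$$

If $|M|\le\tau A$, at most $\tau A$ of the $P_a$ are nonzero, and the bound follows. Otherwise, in each stratum, $M$ contains at least $\tau A-4$ fair signs that are irrelevant there. For large $A$, Lemma 4 gives

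$$
\mathbb E\big[P_a\mid(U_i)_{i\le n}\big]\le\frac{3c_\tau A}{\tau A-3}+CA^{-1/2}\le e^{-3/\tau}.
$$

We have $e^{3x/\tau}\le1+e^{3/\tau}x$ on $[0,1]$. By conditional independence and Markov's inequality,

$$
\mathbb P\Big(\sum_aP_a>\tau A\Big)\le(2e^{-3})^A.
$$

There are $8^A$ sets $M$ that contain $U$ and not $W$, and $16e^{-3}<1$. A union bound proves (i), since pruning cannot decrease the approximation error.

**Step 3: proof of (ii).** We check the assumptions of Proposition 1 for $g$, with $k=3$ and $r^*=2$.

- On the whole cube, $g$ has no linear term, and $g^2=1+2\eta^2+2\eta(x_2+x_3)+2\eta^2x_2x_3$. So $x_2$ has order two and strength $2\eta$.
- When one coordinate is fixed, $g$ has a linear term with coefficient $\pm\eta$.
- When two coordinates are fixed, the coefficient of the third has modulus at least $1-2\eta$.

Take $\theta=1/2$ and $\theta'=2/3$, and let $c_1$ be the constant given by Proposition 1. For large $A$ we have $n_a^{1/2}\le K\le n_a^{2/3}$ and $\log(3A)\le n_a^{c_1}$. If $C_0$ is large enough, we also have $\eta\ge n_a^{-c_1}$. Every face other than a vertex is then detectable.

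In each $T_a^\Lambda$, take the subtree provided by Proposition 1 when it exists, and the root otherwise. Given $(U_i)_{i\le n}$, its expected error within the stratum is at most $8n_a^{-c_1}$. On the event of Step 1, these subtrees form a pruned subtree of $T_{max}^{(\Lambda)}$ with at most $8AK\le n^{2/3}$ leaves. Since $n_a\ge n^{39/40}/2$, Markov's inequality shows that its error is at most $n^{-c_1/2}$ with probability tending to one. ∎

#### 7.2.2 Proof of Proposition 5

We may assume that $c\le1/3$ in Proposition 4. There are at most $2^p$ sets $M$, and the second term of the penalty is at most $\beta\sigma^2p/n$, where $p=O(n^{1/40})$. By Proposition 4(ii) and Lemma 5, $\tilde s(\alpha,\beta)$ has loss at most $n^{-c/5}$ with probability tending to one. It is constant on the leaves of $\hat T$, so its loss is at least $\mathrm{err}(\hat T)$. Proposition 4(i) then forces $W\in\hat M$.

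The penalty depends only on $(|M|,|T|)$, so the family of estimators has at most $pn$ members. Condition on $\mathcal L_1$ and $\mathcal L_2$, and let $u$ be one of them. On $\mathcal L_3$, the variables $(Y-u)^2-(Y-s)^2$ are independent and uniformly sub-Gaussian, with mean $\|s-u\|_\mu^2$.

With probability tending to one, all the corresponding averages lie within $n^{-1/2}\log n$ of their means. The final estimator then has loss at most $n^{-c/5}+2n^{-1/2}\log n$. By Proposition 4(i), its set of variables contains $W$. Both claims hold with $c'=c/6$. ∎
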